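# Bounded Regret from Noisy Payoffs in Games with No Stable Coalition: A Trichotomy for Generic Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners in a game can have bounded regret when their feedback is exact, or when its noise vanishes at equilibrium. We show that persistent noise often allows this too. The obstacle turns out to be variational stability, the condition usually assumed in order to obtain fast rates.

We consider finite games in which each player sees only a bounded noisy sample of their own loss, and the players share nothing but a clock. If no coalition satisfies a weighted variational stability inequality, a tuning-free rule makes every player's regret bounded and eventually negative. With a fixed number of players and $m$ actions each, this covers all games except a fraction exponentially small in $m$.

We then classify almost every finite game into three types. A single rule, with $O(\sqrt T)$ regret against adversaries, has expected regret $O(1)$, $O(\log^2T)$ and $O(\sqrt T)$ in these types, with game-dependent constants. Under Bernoulli observations, the second rate is optimal among rules with $O(T^{1-\delta})$ adversarial regret, and no algorithm improves the third to $o(\sqrt T)$ on a set of positive measure. Bounded expected regret also holds in convex games on compact sets with no stable coalition, under finite-variance gradient noise.

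## 1 Introduction

Regret compares a learner's cumulative loss over $T$ rounds with that of the best fixed action. Against an adversary it is of order $\sqrt T$. In a game the environment consists of other learners, and regret can be much smaller. With exact feedback in finite games, it can be made polylogarithmic [9] and even bounded [1, 14, 17].

Less is known when feedback is noisy. Hsieh, Antonakopoulos, Cevher and Mertikopoulos [11] proved that bounded regret survives *multiplicative* noise in variationally stable games. Such noise vanishes at equilibrium. For *additive* noise their bounds are of order $\sqrt T$, as against an adversary. They leave open whether stability can be dispensed with under noise, and what happens in finite games with payoff-based feedback. Soleymani and Piliouras [17] likewise ask whether horizon-independent regret is possible with noisy or bandit observations. The one-player lower bound rules out a guarantee that is uniform over all games, so the question becomes:

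> *In which games can regret stay bounded when the noise does not vanish?*

**Our contributions in the context of related work.** The closest result we know is due to Ito, Luo, Tsuchiya and Wu [12]. They obtain logarithmic pseudo-regret from bandit feedback in two-player zero-sum games with a unique, pure equilibrium. We treat general-sum games with any number of players.

1. We give a payoff-based rule whose regret is bounded in every finite game with no variationally stable coalition (Theorem 1). Most large games are of this kind, and for them the bound is polynomial in the size of the game (Proposition 2). By contrast, a lone consistent learner in a stochastic bandit must incur logarithmic regret [13].
2. We obtain bounded expected regret in convex games on compact sets with no stable coalition, under the gradient noise model of [11] (Theorem 2).
3. We show that almost every finite game has one of three types (Proposition 1). One tuning-free rule attains the three rates in Table 1, as well as $O(\sqrt T)$ regret against adversaries (Theorem 3).
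4. We prove matching lower bounds under Bernoulli observations (Theorem 4). As a result, adversarially robust rules can have uniformly bounded regret near a game if and only if it has no stable coalition (Corollary 1).

| Type | $2\times2$ example | Regret | Lower bound |
|---|---|---|---|
| Unstable | Coordination | $O(1)$ | – |
| Pure | Prisoner's Dilemma | $O(\log^2T)$ | $\Omega(\log^2T)$ for robust rules |
| Mixed | Matching Pennies | $O(\sqrt T)$ | not $o(\sqrt T)$ in almost every such game |

*Table 1: Expected regret in self-play with noisy payoffs. Constants depend on the game.*

## 2 Problem setup

**No-regret learning in games.** There are $N\ge2$ players. Player $i$ has a finite action set $A^i$ with $2\le|A^i|\le m$, and a loss $\ell^i:A\to[0,1]$, where $A=\prod_iA^i$. "Almost every game" refers to Lebesgue measure on the entries of $\ell$. Put
$$r^i_b(a)=\ell^i(a)-\ell^i(b,a^{-i}).$$
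Functions on $A$ extend to distributions, and to profiles of mixed strategies, by taking expectations. A distribution $\mu$ is a *coarse correlated equilibrium* (CCE) if $r^i_b(\mu)\le0$ for all $i,b$. It is *strict* if all these inequalities are strict.

For a sequence of play $a_1,a_2,\dots$, define
$$R^i_T=\max_{b\in A^i}\sum_{t\le T}r^i_b(a_t),\qquad \mathcal R_T=\mathbb E\Big[\max_i\,(R^i_T)_+\Big].$$
Thus $\mathcal R_T/T$ is the expected CCE gap of the empirical distribution of play. The maximum is inside the expectation, so $\mathcal R_T$ dominates the pseudo-regret studied in [11, 12]. Our lower bounds are stated for $\mathcal R_T$.

**Feedback and noise.** In round $t$, each player chooses a mixed strategy $x^i_t$ and independently draws $a^i_t\sim x^i_t$. The $\sigma$-field $\mathcal F_{t-1}$ contains everything that precedes these draws.

**Assumption 1.** Player $i$ observes only a number $Y^i_t\in[0,1]$ with $\mathbb E[Y^i_t\mid\mathcal F_{t-1},a_t]=\ell^i(a_t)$.

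A *rule* may use the player's own action set, own history, private randomness and the round number. It does not know $N$, the game, or the other players' actions.

An *adversary* replaces $\ell^i(\cdot,a_t^{-i})$ by a vector $c_t\in[0,1]^{A^i}$, which may depend on the past but not on the current draw. A rule is *robust* if, for some $\delta>0$, it has $\mathbb E(R^i_T)_+=O(T^{1-\delta})$ uniformly over adversaries.

## 3 Stable coalitions: definitions, three types, and a test case

**Definition 1.** A *stable point* consists of a nonempty coalition $I$, weights $w_i>0$ summing to one, and mixed strategies $p^i$ for $i\in I$, such that
$$\Phi(a):=\sum_{i\in I}w_i\big[\ell^i(a)-\ell^i(p^i,a^{-i})\big]\ge0\qquad\text{for all }a\in A.\tag{1}$$
It is *pure* if every $p^i$ is pure. It is *strict* if it is pure and $\Phi(a)>0$ whenever $a^I\ne p^I$.

In terms of the gradients $V^i(x)=\ell^i(\cdot,x^{-i})$, condition (1) reads
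$$\sum_{i\in I}w_i\langle V^i(x),x^i-p^i\rangle\ge0\qquad\text{for all }x.\tag{2}$$
When $I$ contains every player and the weights are equal, this is the variational stability inequality of [11].

**Definition 2.** A game is

- *unstable* if it has no stable point;
- of *pure type* if it has a strict stable point such that the players outside $I$, if there are any, face an unstable game when $I$ plays $p^I$;
- of *mixed type* if it has a stable point that is not pure.

**Example 1.** Each type contains an open set of $2\times2$ games. If there are two strict equilibria, their even mixture is a strict CCE, which is incompatible with (1). If both players have strictly dominant actions, these form a strict stable point. If best responses cycle, let $p$ be the mixed equilibrium and identify a strategy with its first coordinate. Player $i$'s term in (2) is then $d_i(x^1-p^1)(x^2-p^2)$, where $d_1d_2<0$. Suitable weights cancel the two terms, so the type is mixed.

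**Proposition 1.**

*(a) A game is unstable if and only if it has a strict CCE.*

*(b) The three types are disjoint, and almost every game has one of them.*

*(c) In almost every game, any stable point that is not pure involves all players. Exactly two of them randomize, each over two actions.*

Generically, then, the mixed type has the same shape as Matching Pennies. All proofs are in the appendix.

## 4 Bounded regret with noisy feedback

Playing a strict CCE makes every regret decrease linearly, which outweighs fluctuations of order $\sqrt T$. It is enough to do this on a positive fraction of the rounds. The players therefore need not agree on a CCE. They can try many periodic plans side by side, and each can drop the plans that fail a private test.

**Script testing.** Fix a player and omit the index $i$. We use the regret estimate
$$\hat r_t(b)=(1-Y_t)\Big(\frac{\mathbf 1\{a_t=b\}}{x_t(b)}-1\Big).\tag{3}$$
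Time is split into epochs, and the rule restarts in each one. An epoch has a length $n$, a parameter $h\ge2$ and a *fallback* algorithm.

1. Assign the rounds cyclically to $K=\lceil h^5\rceil$ *channels*, all initially open.
2. For each channel, privately draw a *script*. It has length $L\ge1$ with probability $2^{-L}$, and its entries are independent uniform actions. Repeat it periodically.
3. In the $s$-th round of an open channel, play the $s$-th entry of its script with probability $1-1/h$. Otherwise play uniformly.
4. After $s$ rounds, the channel's *score* is $S=\max_b\sum\hat r_t(b)+s/h$, where the sum runs over those rounds. As soon as $S>h^3$, close the channel and freeze its score.
5. Give all later rounds of closed channels to one copy of the fallback.

Closing a channel is a private decision. Within an epoch, $t$ counts rounds from its start, and $S_t^k$ denotes the score of channel $k$. The first lemma shows that testing is cheap.

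**Lemma 1.** *Against any adversary, $\sum_kS^k_t\le2mh^8$. For each $y\ge0$, with probability at least $1-me^{-y}$, the regret on the rounds played in step 3 is at most $\sum_kS^k_t+4mh^2y$ at every time $t$.*

To describe the gain, let $I$ be either empty or the coalition of a strict stable point. For $0<\Delta\le1$, call $\sigma_1,\dots,\sigma_L\in A$ *$\Delta$-profitable* if $\sigma_l^I=p^I$ for all $l$, and
$$\sum_{l\le L}r^i_b(\sigma_l)\le-\Delta L\qquad\text{for all }i\notin I,\ b\in A^i.$$
Let $q$ be the probability that the players' scripts in one channel all have length $L$ and together form such a sequence. By Proposition 1(a) and rational approximation, some $L,\Delta$ give $q>0$ in every unstable game (with $I=\emptyset$) and in every game of pure type. Define
$$h_0=\frac{C_0\,m\log(2Nm)}{q\Delta},\qquad D=\sum_{t\le n}\sum_{j\in I}\big(1-x^j_t(p^j)\big),$$
where $C_0$ is a large absolute constant. Note that $D=0$ if $I=\emptyset$.

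**Lemma 2.** *Suppose all players use script testing with $h\ge h_0$. With probability at least $1-2e^{-h^4}$, the following holds. If $D\le q\Delta h^9/(512N)$, then every player outside $I$ has*
$$\sum_kS^k_t\le2mh^8-\frac{q\Delta}{32}\,t\qquad\text{for all }t\le n.$$

**Constant regret in unstable games.** Let **ST** denote script testing with epoch lengths $n=2,4,8,\dots$ and $h=2n^{1/16}$. Its fallback is Exp3.P [4] with the doubling trick.

**Theorem 1.** *ST has $\mathbb E(R_T^i)_+=O(\sqrt T)$ against every adversary. Suppose that Assumption 1 holds, the game is unstable and all players use ST. Then, for any $L,\Delta$ with $q>0$, there is a random variable $X\ge0$ such that almost surely*
$$R^i_T\le X-\frac{q\Delta}{64}\,T\quad\text{for all }i,T,\qquad\text{and}\qquad\mathbb EX\le\Big(\frac m{q\Delta}\Big)^{C},$$
*where $C$ is an absolute constant.*

In particular, $\sup_T\mathcal R_T<\infty$. Moreover, the empirical distribution of play is an exact CCE from some random time onward, and this time has finite mean.

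**Proposition 2.**

*(a) If some $\mu$ has $r^i_b(\mu)\le-2\Delta$ for all $i,b$, then $L=\lceil2\Delta^{-2}\log(2Nm)\rceil$ gives $q\ge(2m)^{-NL}$.*

*(b) Fix $N$, give each player $m$ actions, and draw all losses independently and uniformly from $[0,1]$. There is $c_N>0$ such that, for large $m$ and with probability at least $1-e^{-c_Nm^{N-1}}$, the game is unstable and ST has $\sup_T\mathcal R_T\le m^{O(N)}$.*

**Continuous games.** The same mechanism works with noisy gradients. Let each action set $\mathcal X^i\subset\mathbb R^{d_i}$ be compact and convex. Let $\ell^i$ be convex in $x^i$, with continuous gradient $V^i$. Player $i$ plays $x^i_t\in\mathcal X^i$ and observes a conditionally unbiased estimate $g^i_t$ of $V^i(x_t)$, whose conditional second moment is bounded by an unknown constant. On compact sets this is the noise model of [11], including its additive part.

Define stable points by (2), with $p^i\in\mathcal X^i$. Define $R^i_T$ and $\mathcal R_T$ using $r^i_b(x)=\langle V^i(x),x^i-b\rangle$ for $b\in\mathcal X^i$. By convexity, this linearized regret dominates the ordinary regret.

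**Theorem 2.** *There is a rule, depending only on $\mathcal X^i$, such that $\sup_T\mathcal R_T<\infty$ whenever all players use it in a game of this kind with no stable point. Against adversarial convex losses with the same feedback conditions, it has $\mathbb E(R^i_T)_+=O(\sqrt T)$.*

## 5 Adapting to the type of the game

We return to finite games. By (1), the members of a stable coalition cannot all have negative regret. At a strict stable point, however, their weighted regret grows with the number of rounds spent away from $p^I$. We exploit this with a fallback whose regret is small as long as it seldom randomizes.

In an epoch of length $n=2^\lambda$, index the fallback's own rounds by $t$, and set
$$v_t(b)=\frac1{x_t(b)}-1,\qquad\Sigma_t(b)=\lambda+\sum_{s\le t}v_s(b),\qquad B_t(b)=10\sqrt{\lambda\Sigma_t(b)},$$
$$U_t(b)=\sum_{s\le t}\hat r_s(b)+B_t(b)-B_0(b),\qquad Q_t=\sum_{s\le t}\big(1-x_s(a_s)\big).$$
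Up to a constant shift, $U_t(b)$ is an upper confidence bound on the regret against $b$. The counter $Q_t$ measures how much the player has randomized. With $\eta=1/(22\lambda)$, the fallback plays the mixed strategy
$$x_t=\arg\max_x\Big\{\langle x,U_{t-1}\rangle+\frac1\eta\sum_b\log x(b)\Big\}.\tag{4}$$
Once $Q_t>\lambda^3$, it switches to Exp3.P with doubling for the rest of the epoch.

**Lemma 3.** *Against any adversary, with probability $1-O(n^{-4})$, the regret of (4) is $O(\lambda^2+\lambda\sqrt{Q_t})$ at all times up to the switch. The constants depend only on $m$.*

Let **adaptive ST** denote script testing with this fallback, with $\lambda=2,4,8,\dots$, $n=2^\lambda$ and $h=2\lambda^{1/4}$.

**Theorem 3.** *Adaptive ST has $\mathbb E(R_T^i)_+=O(\sqrt T)$ against every adversary. Suppose that Assumption 1 holds and all players use it.*

*(a) In every game, $\mathcal R_T=O(\sqrt T)$.*

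*(b) In an unstable game, $R^i_T\le X-cT$ for all $i,T$. Hence $\mathcal R_T=O(1)$.*

*(c) In a game of pure type, the bound in (b) holds for $i\notin I$, and $R^i_T\le X+C\log^2T$ for $i\in I$. Hence $\mathcal R_T=O(\log^2T)$.*

*Here $X\ge0$ is integrable, and $c,C>0$ depend on the game.*

Adaptivity has a price in the constants. Our analysis of adaptive ST requires epochs of length exponential in $h_0^4$, whereas the bound for ST is polynomial in $h_0$.

## 6 Lower bounds

For finite games in this section, losses lie in $(0,1)$, and the observations are conditionally independent Bernoulli variables.

**Theorem 4.**

*(a) Suppose a finite game has a strict stable point, and some member of its coalition uses a robust rule. Then $\mathcal R_T=\Omega(\log^2T)$, whatever rules the others use.*

*(b) Fix any algorithm, possibly a central controller that sees all observations. For each game of mixed type there is $c>0$ such that, for every $T$, some game within sup-distance $T^{-1/2}$ of it has $\mathcal R_T\ge c\sqrt T$. Moreover, $\limsup_T\mathcal R_T/\sqrt T>0$ in almost every game of mixed type.*

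*(c) In the setting of Theorem 2 with standard Gaussian gradient noise, suppose there is a stable point at which some $p^i$ is not an extreme point of $\mathcal X^i$. For every algorithm and every $T$, some linear perturbation of $\ell^i$ of size $O(T^{-1/2})$ has linearized regret $\mathcal R_T=\Omega(\sqrt T)$.*

Part (a) is consistent with the $O(\log T)$ bound of [12], because the adversarial guarantee there concerns pseudo-regret. The next statement needs no genericity.

**Corollary 1.** *Let $\ell$ be any finite game with losses in $(0,1)$ and Bernoulli observations. There are robust rules under which $\sup_T\mathcal R_T$ is bounded on a neighborhood of $\ell$ if and only if $\ell$ has no stable point.*

## 7 Concluding remarks

Variational stability prevents a coalition's weighted regret from becoming negative. This is useful for proving convergence, but it leaves the coalition with no surplus to absorb persistent noise. When no coalition is stable, independent learners can build such a surplus, and their regret stays bounded.

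We have not determined the rates on the null set of games that have none of the three types. Nor do we know whether one rule can combine the rates of Theorem 3 with the polynomial constants of Theorem 1. A classification for swap regret, and rules that need no common clock, are further natural goals.

# Appendix

## A Prelude

Appendix B credits the ideas we build on. Appendix C proves the two propositions, and Appendix D proves Lemmas 1 and 2. The upper bounds follow in Appendices E and F, and the lower bounds in Appendix G.

Two facts are used throughout. First, regret on a disjoint union of sets of rounds is at most the sum of the regrets on those sets. Second, by Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.

## B Further related work

Proposition 1(a) is a known form of minimax duality. The duality between Minty points and strict equilibria is developed in [3]. With exact feedback in bimatrix games, [2] shows that optimistic learning reaches either an approximate Nash equilibrium or a strict CCE. Proposition 1(c) parallels the result of [16] that a unique CCE is pure or of $2\times2$ Matching Pennies type. Proposition 2(a) uses the standard sampling argument for equilibria with small support [6].

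Trying random plans and discarding those that fail a private test is the idea of regret testing [10]. Here the plans are periodic and run in parallel, which produces correlation without communication.

The fallback (4) combines log-barrier regularization [19] with a confidence bonus in the spirit of Exp3.P [4]. Bounding the number of suboptimal plays by the regret comes from [19, 21], and it is applied to zero-sum self-play in [12]. For a single learner, the rate $\log^2T$ appears in [8], and our proof of Theorem 4(a) adapts the switching adversary of [5].

Polylogarithmic bounds are also known for regret measured against the value of a zero-sum game [15, 20], which is a weaker benchmark.

## C Structure of finite games

### Proof of Proposition 1

Let $\mathbf M$ be the matrix with entry $r^i_b(a)$ in row $(i,b)$ and column $a$. Through $\nu(i,b)=w_ip^i(b)$, stable points correspond to probability vectors $\nu$ with $\Phi=\mathbf M^\top\nu\ge0$.

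**(a)** By the minimax theorem, $\max_\nu\min_a(\mathbf M^\top\nu)_a<0$ if and only if $\min_\mu\max_{i,b}r^i_b(\mu)<0$.

**(b)** At a pure stable point, evaluating (1) at $(b,a^{-i})$ gives
$$r^i_b(a)=-\Phi(b,a^{-i})/w_i\le0\qquad\text{if }i\in I\text{ and }a^I=p^I.\tag{5}$$
In a game of pure type, let $\mu$ combine $p^I$ with a strict CCE of the remaining players. Then $r^i_b(\mu)<0$ except when $i\in I$ and $b=p^i$, in which case it is zero. Every stable $\nu$ satisfies $\nu^\top\mathbf M\mu\ge0$, so it is supported on these pairs and is pure. The types are therefore disjoint.

Now take a game that is neither unstable nor of mixed type. Tucker's theorem [18] provides vectors $\mu,\nu\ge0$ with
$$\mathbf M\mu\le0,\qquad\mathbf M^\top\nu\ge0,\qquad\mu+\mathbf M^\top\nu>0,\qquad\nu-\mathbf M\mu>0.$$
If $\nu=0$, there is a strict CCE, contrary to (a). So $\nu$ normalizes to a stable point, which must be pure. The first two inequalities give $\nu^\top\mathbf M\mu=0$. Together with the third, this shows that the support of $\mu$ is exactly $\{\Phi=0\}$.

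If the stable point is strict, this support is $\{a^I=p^I\}$. The fourth inequality gives $r^i_b(\mu)<0$ for all $i\notin I$, so the game has pure type.

Otherwise the game belongs to the set $\mathcal E(I,p)$ of games in which $p^I$ is stable for some weights and some CCE gives positive mass to $\{a^I\ne p^I\}$. Take a game in this set, and add $\delta>0$ to $\ell^i(a)$ whenever $i\in I$ and $a^i\ne p^i$. The stable point becomes strict. Every CCE $\mu'$ has $\Phi(\mu')\le0$, so the new game lies outside $\mathcal E(I,p)$.

Each line in this direction therefore meets $\mathcal E(I,p)$ at most once. The set is semialgebraic, hence measurable, and it is null by Fubini's theorem. There are finitely many pairs $(I,p)$.

**(c)** Fix $I$ and the supports of the $p^i$. Let $J\ne\emptyset$ be the set of members who randomize, and let $k_i\ge2$ be their support sizes. For each $a^{-I}$, the average of $\Phi$ over $a^I\sim\bigotimes_ip^i$ is zero. Hence $\Phi$ vanishes on $\operatorname{supp}p^I\times A^{-I}$. On this set, only the terms with $i\in J$ contribute.

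Fix $(w_ip^i)_{i\in J}$ up to scale, which takes $\sum_Jk_i-1$ parameters. The restriction of $\Phi$ is then a linear function of $\ell$. Its range consists of all functions $f$ with zero average for each $a^{-I}$. Indeed, if $E_i$ averages over $a^i\sim p^i$, then
$$f=\sum_{i\in J}(\mathrm{Id}-E_i)\prod_{j\in J,\ j<i}E_j\,f.$$
So the vanishing of $\Phi$ imposes $|A^{-I}|(\prod_Jk_i-1)$ independent linear conditions. By counting dimensions, the games concerned form a null set unless
$$|A^{-I}|\Big(\prod_Jk_i-1\Big)\le\sum_Jk_i-1.$$
Since $\prod_Jk_i\ge\sum_Jk_i$, this forces $I$ to contain every player. It also forces either $|J|=1$, or $|J|=2$ with both $k_i=2$. The case $|J|=1$ requires two equal entries of one loss function, which is a null event. ∎

### Proof of Proposition 2

**(a)** By Hoeffding's inequality, $L$ independent samples from $\mu$ fail to be $\Delta$-profitable with probability at most $Nme^{-L\Delta^2/2}\le1/2$. So a profitable sequence exists. The scripts form any given sequence with probability at least $(2m)^{-NL}$.

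**(b)** Let $G=\{a:\max_i\ell^i(a)\le1/4\}$ and $G_{i,b}=\{a\in G:a^i\ne b\}$. By Chernoff's bound, all these sets have size in $[\frac23,\frac43]\cdot4^{-N}m^N$, except with probability $e^{-\Omega(m^N)}$.

Given $G_{i,b}$, the entries $\ell^i(b,\cdot)$ are independent and uniform. Each occurs at most $m$ times in $\sum_{a\in G_{i,b}}\ell^i(b,a^{-i})$. By Hoeffding's inequality, this sum is at least $0.45|G_{i,b}|$, except with probability $\exp(-|G_{i,b}|/(200m))$.

Outside these events, the uniform distribution $\mu$ on $G$ satisfies
$$r^i_b(\mu)\le-0.2\,|G_{i,b}|/|G|\le-0.1.$$
Take $\Delta=0.05$ and $L$ as in (a). At least half of the sequences in $G^L$ are profitable, so
$$q\ge\tfrac12\,2^{-NL}\big(\tfrac23\,4^{-N}\big)^L=m^{-O(N)}.$$
Theorem 1 now gives the claim. ∎

## D Preliminary analysis of script testing

**Estimation error.** Fix a player and an action $b$. Write $x=x_t(b)$, $v=1/x-1$ and $r_t(b)=c_t(a_t)-c_t(b)$. Define
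$$Z_t=r_t(b)-\hat r_t(b),\qquad\bar Z_t=\mathbb E[r_t(b)\mid\mathcal F_{t-1}]-\hat r_t(b).$$
In a game, the conditional expectation here equals $r^i_b(x_t)$, where $x_t$ is the full mixed profile. Both errors have conditional mean zero.

We have $Z_t\in[-1,2]$ if $a_t\ne b$, and $Z_t\in[-v,0]$ if $a_t=b$. Its conditional second moment is thus at most $4(1-x)+xv^2\le4v$. Similarly, $\bar Z_t\in[-1/x,2]$, and its conditional second moment is at most $(1-x)+xv^2=v$. Since $e^z\le1+z+z^2$ for $z\le1$, either error $Z$ satisfies
$$\mathbb E\big[e^{\beta Z-4\beta^2v}\mid\mathcal F_{t-1}\big]\le1\qquad\text{for }-x\le\beta\le1/2.\tag{6}$$
In step 3 we have $x\ge1/(mh)$. On those rounds, therefore,
$$\mathbb E\big[e^{\beta(\pm Z-1/h)}\mid\mathcal F_{t-1}\big]\le1\qquad\text{with }\beta=\frac1{4mh^2}.\tag{7}$$

### Proof of Lemma 1

A score rises by at most $mh$ in one round, so it never exceeds $h^3+mh$. Since $m,h\ge2$, we have $K(h^3+mh)\le\frac32mh^8$.

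On the rounds played in step 3, the regret against $b$ is at most $\sum_kS^k_t+\sum(Z_s-1/h)$, where the last sum runs over those rounds. By (7) and Ville's inequality, that sum ever exceeds $y/\beta$ with probability at most $e^{-y}$. A union bound over $b$ completes the proof. ∎

### Proof of Lemma 2

Since $q\le2^{-NL}$, we have $NL\le1/q$. For large $C_0$, the condition $h\ge h_0$ thus implies
$$h\ge\frac{8N}\Delta,\qquad h^3\ge8L,\qquad\frac h{16m}\ge\log(2Nm)+\frac8q.$$

*Step 1: many channels have profitable scripts.* Scripts are independent across channels. By Chernoff's bound, at least $qK/2$ channels have profitable scripts, except with probability $e^{-qK/8}\le e^{-h^4}$.

*Step 2: few channels have large errors.* Call a channel *irregular* if, for some player, action and sign, the sum of $\pm\bar Z_t-1/h$ over that player's step-3 rounds in the channel ever exceeds $h^3/4$.

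Fix $j$ channels, and for each of them a player, an action and a sign. Stop each of the corresponding supermartingales from (7) when its sum exceeds $h^3/4$. They move in disjoint rounds, so their product is a supermartingale. All $j$ sums therefore cross the threshold with probability at most $e^{-jh/(16m)}$. Taking $j=\lceil qK/4\rceil$, the probability that at least $j$ channels are irregular is at most
$$2^K\big(2Nm\,e^{-h/(16m)}\big)^j\le2^Ke^{-2K}\le e^{-h^4}.$$

*Step 3: few channels are disturbed by $I$.* Put $W=h^4/(8N)$, and let $D_k$ be the contribution of channel $k$ to $D$. Under the assumed bound on $D$, at most $8D/(\Delta W)\le qK/8$ channels have $D_k>\Delta W/8$. Outside the two failure events, at least $qK/8$ channels are thus profitable, regular, and satisfy $D_k\le\Delta W/8$. Fix one of them.

*Step 4: the players outside $I$ never close it.* Suppose the channel is open for everyone during its first $s$ rounds. In each of these rounds, the distribution of play is within total variation distance $N/h$ of the scripted profile. By regularity, player $i$'s score is at most
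$$\max_b\sum_{l\le s}r^i_b(\sigma_l)+\frac{(2N+2)s}h+\frac{h^3}4,\tag{8}$$
where $\sigma$ is extended periodically.

For $i\notin I$, the first term is at most $2L-\Delta s$, so (8) is at most $h^3/2-\Delta s/2$. For $i\in I$, the first term is nonpositive by (5), so (8) is at most $3h^3/4$ when $s\le W$. By induction, nobody closes the channel at a time $s\le W$.

For $s>W$, members of $I$ may have closed it. As long as the other players keep it open, the members' departures from $p^I$ add at most $2D_k\le\Delta s/4$ to (8). By induction again, every player outside $I$ has score at most $h^3/2-\Delta s/4$ for all $s$.

By time $t$, each channel has had at least $t/K-1$ rounds. Summing the scores gives
$$\sum_kS^k_t\le\frac32mh^8-\frac{qK}8\cdot\frac\Delta4\Big(\frac tK-1\Big)\le2mh^8-\frac{q\Delta t}{32}.\qquad∎$$

## E Regret analysis of ST

**The fallback.** We use the following result [7, Section 3.2]. With $m$ actions and horizon $n$, Exp3.P has a tuning, independent of $\delta$, under which its regret against an adaptive adversary is at most
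$$5.15\sqrt{nm\log m}+\sqrt{nm/\log m}\,\log(1/\delta)$$
with probability at least $1-\delta$.

To apply it to noisy losses, draw a potential observation for every action. By Azuma's inequality, passing to mean losses adds $O(\sqrt{n\log(m/\delta)})$ with probability at least $1-\delta$. An unfinished run can be padded with zero losses.

Now restart on blocks of length $2^j$. Among the first $t$ rounds, only blocks $j\le J=\lfloor\log_2t\rfloor$ are used. Apply both bounds to block $j$ with $\delta=e^{-y-(J-j)}/4$, and sum. For each $t$ and $y\ge0$, with probability at least $1-e^{-y}$, the regret on the rounds that Exp3.P receives among the first $t$ is at most
$$C\sqrt{mt}\,(\log m+y),\tag{9}$$
where $C$ is an absolute constant.

### Proof of Theorem 1

Here $h^8=256\sqrt n$. Integrating the tails in Lemma 1 and (9) bounds the expected positive regret of an epoch, complete or not, by $O(\sqrt n)$. Summing over epochs proves the adversarial bound.

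In self-play, call an epoch *good* if $h\ge h_0$ and the following events hold for all players: that of Lemma 2, that of Lemma 1 with $y=h^4$, and (9) with $y=h^4$ for every $t\le n$. An epoch with $h\ge h_0$ fails to be good with probability at most $(2+Nm+Nn)e^{-h^4}\le n^{-2}$. After $t$ rounds of a good epoch, each player's regret in that epoch is at most
$$-q\Delta t/32+O(mn^{3/4}).$$

Let $n^*$ be the length of the last epoch that is not good. Then $\mathbb En^*\le h_0^{16}+1$. The epochs up to and including this one contain at most $2n^*$ rounds. Hence, for all $T$,
$$R^i_T\le3n^*-\frac{q\Delta T}{32}+O(mT^{3/4})\le3n^*+O\Big(\frac{m^4}{(q\Delta)^3}\Big)-\frac{q\Delta T}{64},$$
with absolute implied constants. Since $N\le1/q$, the bound on $\mathbb EX$ follows. ∎

### Proof of Theorem 2

*The rule.* Use the schedule of ST with the following changes.

- Draw script entries from a fixed distribution of full support on $\mathcal X^i$, and play them without exploration.
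- Use $\hat r_t(b)=\langle g_t,x^i_t-b\rangle\mathbf 1\{\|g_t\|\le h^{3/2}\}$, and maximize over $b\in\mathcal X^i$ in the score.
- As the fallback, use one copy of projected gradient descent that is never restarted. Its step is $(1+\sum\|g_s\|^2)^{-1/2}$, where the sum runs over its rounds up to and including the current one.

*Profitable scripts exist.* The set of vectors $\nu=(w_i,w_ip^i)_{i\le N}$, with $w$ a probability vector and $p^i\in\mathcal X^i$, is compact and convex. The left side of (2), which we denote by $\Phi_\nu(x)$, is linear in $\nu$. If there is no stable point, the open sets $\{\nu:\Phi_\nu(x)<0\}$ cover this set, so finitely many of them do.

The minimax theorem then gives a finitely supported $\mu$ with $\max_{i,b}r^i_b(\mu)<0$. Rational approximation turns $\mu$ into a $2\Delta$-profitable sequence, for some $\Delta>0$. By continuity, all nearby sequences are $\Delta$-profitable. Hence $q>0$.

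*Concentration.* Let $\mathcal B^i$ be the vertex set of a simplex containing $\mathcal X^i$. For $b\in\mathcal B^i$, the error $Z=r^i_b(x_t)-\hat r_t(b)$ has size $O(h^{3/2})$, conditional second moment $O(1)$ and conditional bias $O(h^{-3/2})$. With $\beta=h^{-2}$ and $h$ large,
$$\mathbb E[e^{\pm\beta Z}\mid\mathcal F_{t-1}]\le1+O(h^{-7/2})\le e^{\beta/h}.$$
So (7) holds with this $\beta$, and here $\bar Z=Z$. The error is affine in $b$, so bounds on its sums at the vertices extend to all of $\mathcal X^i$.

A score now rises by $O(h^{3/2})$ per round, and an incomplete period costs $O(L)$. The proofs of Lemmas 1 and 2, with $I=\emptyset$ and union bounds over $\mathcal B^i$, therefore apply for large $h$ with game-dependent constants. Summing over epochs as in Theorem 1 gives two bounds on the regret in script rounds. Against adversaries, its expected positive part is $O(\sqrt T)$. In self-play, it is at most $X-cT$, with $X$ integrable and $c>0$.

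*The fallback.* The usual telescoping bound for projected gradient descent shows that its regret is at most
$$F_T=C\sqrt{1+\sum_t\|g_t\|^2}+\max_{b\in\mathcal B^i}\Big|\sum_t\langle g_t-V^i(x_t),x^i_t-b\rangle\Big|,$$
where the sums run over its rounds up to $T$. Orthogonality of martingale increments gives $\mathbb EF_T^2=O(T)$, which completes the adversarial bound. In self-play,
$$\mathbb E(R^i_T)_+\le\mathbb EX+\mathbb E(F_T-cT)_+\le\mathbb EX+\frac{\mathbb EF_T^2}{4cT}=O(1).\qquad∎$$

## F Regret analysis of adaptive ST

### Proof of Lemma 3

We first bound $U_t$ on every sample path. Put $u_t=U_t-U_{t-1}$ and $\pi_t(b)=x_t(b)(B_t(b)-B_{t-1}(b))$. Then
$$0\le\pi_t(b)\le10\big(1-x_t(b)\big)\sqrt{\lambda/\Sigma_t(b)}\le10.\tag{10}$$
From (3), $\langle x_t,\hat r_t\rangle=0$ and $|x_t(b)\hat r_t(b)|\le|\mathbf 1\{a_t=b\}-x_t(b)|$. In particular, $|\eta x_t(b)u_t(b)|\le1/2$. We also use the identity
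$$\|e_{a_t}-x_t\|^2+\sum_bx_t(b)\big(1-x_t(b)\big)=2\big(1-x_t(a_t)\big),\tag{11}$$
where $e_a$ is the unit vector of action $a$.

Let $\Psi(U)$ be the maximum value in (4) with $U$ in place of $U_{t-1}$. The optimality of $x_t$ gives
$$\Psi(U_t)-\Psi(U_{t-1})-\langle x_t,u_t\rangle=\max_y\Big\{\langle y-x_t,u_t\rangle-\frac1\eta\sum_b\Big(\frac{y(b)}{x_t(b)}-1-\log\frac{y(b)}{x_t(b)}\Big)\Big\}.$$
Relax the maximum to all positive vectors $y$. With $z=\eta x_t(b)u_t(b)$, coordinate $b$ then contributes $(-z-\log(1-z))/\eta\le z^2/\eta$. By (10) and (11),
$$\Psi(U_t)-\Psi(U_{t-1})\le2\sum_b\pi_t(b)+4\eta\big(1-x_t(a_t)\big).$$
Write $\Pi_t=\sum_{s\le t}\sum_b\pi_s(b)$. Since $\Psi(0)\le0$, we get $\Psi(U_t)\le2\Pi_t+4\eta Q_t$.

Every coordinate of $U_t$ is at least $-n$. Evaluate the objective at the mixture of $e_b$ and the uniform distribution that gives weight $1/n$ to the latter. This yields
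$$\Psi(U_t)\ge(1-1/n)U_t(b)-1-\eta^{-1}m\log(mn).$$
Up to the switch, $Q_t\le\lambda^3+1$. Therefore
$$U_t(b)\le4\Pi_t+O(\lambda^2).\tag{12}$$

The crude bound $\Pi_t\le10mn$ now gives $|U_t(b)|=O(n)$. The optimality conditions for (4) read
$$1/x_t(b)-1/x_t(b')=\eta\big(U_{t-1}(b')-U_{t-1}(b)\big).$$
Hence $1/x_t(b)=O(n)$ and $\Sigma_t(b)=O(n^2)$. It follows that $\sum_{s\le t}v_s(b)/\Sigma_s(b)\le\log(\Sigma_t(b)/\lambda)=O(\lambda)$.

Since $1-x=\sqrt{x(1-x)}\sqrt v$, the Cauchy–Schwarz inequality with (10) and (11) gives
$$\Pi_t\le10\sqrt\lambda\,\sqrt{2Q_t}\,\Big(\sum_b\sum_{s\le t}\frac{v_s(b)}{\Sigma_s(b)}\Big)^{1/2}=O\big(\lambda\sqrt{Q_t}\big).\tag{13}$$

It remains to compare $U_t$ with the regret. Fix $b$ and $\beta=2^{-j}\le1/2$. By (6) and Ville's inequality, with probability at least $1-e^{-4\lambda}$,
$$\sum_{s\le t}Z_s\le4\beta\Sigma_t(b)+4\lambda/\beta\qquad\text{for all }t.$$
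Choose the power of two in $\big[\frac12\sqrt{\lambda/\Sigma_t(b)},\sqrt{\lambda/\Sigma_t(b)}\big)$. The right side is then at most $B_t(b)$. Only $O(\lambda)$ values of $j$ are needed, because $\lambda\le\Sigma_t(b)=O(n^2)$ on every path.

So, with probability $1-O(n^{-4})$, the regret against each $b$ is at most $U_t(b)+10\lambda$ for all $t$. Combining this with (12) and (13) proves the lemma. ∎

### Proof of Theorem 3

Now $h^4=16\lambda$. Script rounds cost $O(\lambda^2)$ by Lemma 1, and (4) costs $O(\lambda^{5/2})$ by Lemma 3. Together with (9), this bounds the expected positive regret after $t$ rounds of an epoch by $O(\lambda^{5/2}+\sqrt t)$. The epoch containing round $T$ has $\lambda\le2\log_2(2T)$. Summing over epochs proves the adversarial bound and (a).

For (b) and (c), take $I=\emptyset$ in the unstable case. Fix an epoch with $\lambda$ larger than a constant that depends on the game. Let $M_t$ count its rounds $s\le t$ with $a_s^I\ne p^I$.

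If $\chi$ is a Bernoulli variable with mean $d$, then $\mathbb Ee^{d/2-\chi}\le1$. By Ville's inequality, except with probability $Ne^{-4\lambda}$,
$$\sum_{s\le t}\big(1-x^j_s(p^j)\big)\le2M_t+8\lambda\qquad\text{for all }j\in I,\ t\le n.\tag{14}$$
Call the epoch *good* if (14) holds, along with the events of Lemmas 1–3 and (9), for all players and all $t\le n$, with $y=h^4$. This has probability $1-O(n^{-4})$. Consider a good epoch.

*Members of $I$.* By (14), each member's counter $Q$ is at most $3M_t+8\lambda$ at time $t$. Suppose that no member has used Exp3.P up to time $t$. Strictness gives a constant $c_1>0$ such that
$$c_1M_t\le\sum_{s\le t}\Phi(a_s)=\sum_{j\in I}w_j\sum_{s\le t}r^j_{p^j}(a_s)\le O\big(\lambda^2+\lambda\sqrt{M_t}\big),$$
where the last step uses Lemmas 1 and 3. Hence $M_t=O(\lambda^2)$. For large $\lambda$, every member's counter is then below $\lambda^3$, so no member switches.

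By induction, this holds throughout the epoch. Each member's regret in the epoch is thus at most $O(\lambda^2)$. By (14), we also have $D=O(\lambda^2)=O(h^8)$.

*Players outside $I$.* For large $h$, the bound on $D$ required by Lemma 2 holds. The regret of such a player after $t$ rounds of the epoch is therefore at most
$$-\frac{q\Delta t}{32}+O\big(\lambda^{5/2}+\lambda\sqrt t\big)\le-\frac{q\Delta t}{64}+O(\lambda^{5/2}).$$

*Summing over epochs.* Count the epochs with small $\lambda$ as not good, and let $n^*$ be the length of the last epoch that is not good. Then $\mathbb En^*<\infty$. For all $T$, we obtain
$$R^i_T\le2n^*+O(\log^2(2T))\qquad(i\in I),$$
$$R^i_T\le3n^*+O(\log^{5/2}(2T))-q\Delta T/64\qquad(i\notin I).$$
This proves (b) and (c), with $c=q\Delta/128$. ∎

## G Lower bounds

### Proof of Theorem 4

**(a)** Let $i\in I$ use a robust rule, and fix $b\ne p^i$. Since $\Phi\ge0$ everywhere and $\Phi>0$ whenever $a^i=b$, the expected number of plays of $b$ up to time $T$ is $O(\mathcal R_T)$.

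Choose $\alpha>0$ so that all losses lie in $[\alpha,1-\alpha]$, and choose an integer $H\ge2+4/\alpha$. Fix $t$, and let $M$ be the number of plays of $b$ in the window $(t,Ht]$. Let $P$ be the law of play. Let $P'$ be its law against an adversary who simulates the game and the other players, except that action $b$ has mean loss $\alpha/2$ in this window.

Under $P'$, the event $\{M\le t\}$ implies
$$R^i_{Ht}\ge-t+(H-2)t\alpha/2\ge t.$$
Robustness and Markov's inequality give $P'(M\le t)=O(t^{-\delta})$.

The two environments differ only when $b$ is played in the window, so $\mathrm{KL}(P\|P')=O(\mathbb E_PM)$. If $\mathbb E_PM\le t/2$, then $P(M\le t)\ge1/2$, and data processing gives
$$\mathrm{KL}(P\|P')\ge\tfrac12\log\frac1{P'(M\le t)}-\log2.$$
In either case, $\mathbb E_PM=\Omega(\log t)$ for large $t$. Summing over the disjoint windows with $t=H^j$ gives $\mathcal R_T=\Omega(\log^2T)$.

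**(b)** Let $\ell_0$ have mixed type. Choose $i$, actions $b_1\ne b_2$ and $\alpha>0$ so that a stable point has $w_ip^i(b_j)\ge\alpha$ for $j=1,2$, and all losses lie in $[\alpha,1-\alpha]$. Put $\varepsilon=\alpha/(10\sqrt T)$. Obtain $\ell_j$ from $\ell_0$ by lowering $\ell^i(b_j,\cdot)$ by $\varepsilon$.

Let $\Gamma_j(\mu)$ be the largest of the numbers $r^{i'}_b(\mu)_+$ in the game $\ell_j$. If $\mu_T$ is the empirical distribution of play, then $\mathcal R_T(\ell_j)=T\,\mathbb E_{\ell_j}\Gamma_j(\mu_T)$.

For every $\mu$, condition (1) gives $r^i_{b_j}(\mu)\ge-\Gamma_0(\mu)/\alpha$ in the game $\ell_0$. Passing to $\ell_j$ adds $\varepsilon\,\mu(a^i\ne b_j)$ to this quantity, and this is at least $\varepsilon/2$ for one of $j=1,2$. Therefore
$$\max_{j=0,1,2}\Gamma_j(\mu)\ge\alpha\varepsilon/4\qquad\text{for every }\mu.$$
For some $j$, the event $\{\Gamma_j(\mu_T)\ge\alpha\varepsilon/4\}$ thus has probability at least $1/3$ under $\ell_0$.

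The relative entropy between the laws of play under $\ell_0$ and $\ell_j$ is at most $4T\varepsilon^2/\alpha\le1/50$. By Pinsker's inequality, the same event has probability at least $1/3-1/10$ under $\ell_j$. Hence
$$\max_{j=0,1,2}\mathcal R_T(\ell_j)\ge\alpha^2\sqrt T/200.\tag{15}$$

For the second claim, fix $i,b_1,b_2$, a rational $\alpha$ and an integer $T_0$. Let $E$ be the set of games that satisfy the above conditions with these parameters and have $\mathcal R_T<\alpha^2\sqrt T/200$ for all $T\ge T_0$. This set is measurable, because $\mathcal R_T$ is continuous in the game.

Suppose $E$ has positive measure. Translation is continuous in $L^1$, so for large $T$ there is $\ell_0\in E$ with $\ell_1,\ell_2\in E$. This contradicts (15), so $E$ is null. Countably many such sets cover the games of mixed type with $\mathcal R_T=o(\sqrt T)$.

**(c)** Write $p^i=(b_1+b_2)/2$ with $b_1,b_2\in\mathcal X^i$ and $d=b_2-b_1\ne0$. Obtain $\ell_1$ and $\ell_2$ by adding $\varepsilon\langle d,x^i\rangle$ and $-\varepsilon\langle d,x^i\rangle$, respectively, to $\ell^i$.

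In the original game, (2) gives $r^i_{b_j}(\mu)\ge-2\Gamma_0(\mu)/w_i$. The increase of $r^i_{b_1}(\mu)$ in $\ell_1$ and that of $r^i_{b_2}(\mu)$ in $\ell_2$ sum to $\varepsilon\|d\|^2$. Hence $\max_j\Gamma_j(\mu)\ge w_i\varepsilon\|d\|^2/8$ for every $\mu$.

With $\varepsilon=1/(5\|d\|\sqrt T)$, the relative entropy is $T\varepsilon^2\|d\|^2/2=1/50$. The argument leading to (15) now gives the claim. ∎

### Proof of Corollary 1

If $\ell$ has no stable point, fix a $\Delta$-profitable sequence. It remains $\Delta/2$-profitable on a neighborhood of $\ell$, so Theorem 1 gives a uniform bound there.

If $\ell$ has a stable point that is not pure, Theorem 4(b) rules out a uniform bound on any neighborhood. If it has a pure stable point, the perturbation in the proof of Proposition 1(b) produces arbitrarily close games with a strict stable point. Under robust rules, the regret in those games is unbounded by Theorem 4(a). ∎
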